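# Exact Convergence Rates of Multicriteria Bayesian Global Optimization for the Exponential Correlation Model on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract** This chapter asks how fast Bayesian global optimization with the expected hypervolume improvement (EHVI) converges when the objectives really are realizations of the Gaussian random fields that it assumes. We answer the question for one decision variable, the exponential correlation function with known parameters, and exact evaluations that include both endpoints of the interval. For two independent objectives, the expected hypervolume still missing after $t$ evaluations is $\Theta(t^{-2})$. For every fixed number $m\ge3$ of independent objectives it is $\Theta(t^{-\gamma})$, with one and the same exponent $\gamma\approx1.748$. This exponent is determined by the first Dirichlet eigenvalue of a sphere with one octant removed. For two objectives with local correlation $\rho\in(-1,1)$ the exponent is $\pi/\arccos\rho$. In each case the lower bound holds even for $t$ points chosen with complete knowledge of the objectives, so that the EHVI is optimal up to a constant factor.

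## Introduction

Bayesian global optimization (BGO) began with Markov models of a function of one variable [15, 16]. For such models one can ask how quickly an algorithm converges on average if the model is true. With a single objective the answer is favorable: the minimum of a Wiener path can be approximated faster than any power of the number of evaluations [6, 14].

Emmerich, Yang, Deutz, Wang, and Fonseca [10] describe a multicriteria version of BGO. Each objective is modeled by its own Gaussian random field, with correlation function $\exp(-\sum_i\theta_i|u_i-v_i|^{q_i})$, and the next point maximizes the *Expected Hypervolume Improvement* (EHVI). They determine the cost of computing the bicriteria EHVI, and they illustrate the method on a problem whose Pareto front is a line segment. This suggests a further question. How hard to approximate are the fronts that the model itself produces, and does the EHVI approximate them at the best possible rate?

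We settle this for the Markov member of the family, that is, for one variable and $q_1=1$. An efficient point is then a location from which the path, followed in either direction, never enters an orthant. The rate is therefore governed by the exit probabilities of Brownian motion from cones. It is polynomial, and the EHVI attains it without any logarithmic loss. For independent objectives the exponent drops when a third objective is added, and it never changes again.

Sections "The Random Field Model" and "Expected Hypervolume Improvement and Hypervolume Gap" fix the setting. Section "Exact Rate of Convergence" states the results, relates them to earlier work, and proves the lower and upper bounds. The exponent is evaluated in section "Numerical Value of the Exponent". Section "Application Notes and Further Reading" draws consequences, and section "Summary and Outlook" lists open problems.

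## The Random Field Model

Let $m\ge2$. Let $g_1,\dots,g_m$ be independent centered Gaussian processes on $[0,1]$ with continuous paths and covariances $\exp(-\theta_j|u-v|)$, where $\theta_j>0$. These are stationary Ornstein–Uhlenbeck processes. The vector of objectives, all to be minimized, is

$$\mathbf f=\Gamma\,(g_1,\dots,g_m)^\top \tag{1}$$

with an invertible matrix $\Gamma$. All parameters are known. A constant mean can be absorbed into the reference point. A diagonal $\Gamma$ gives the independent objectives of [10], and other matrices allow correlated objectives, as in [20].

Locally, $\mathbf f$ behaves like a Brownian motion $B$, started at $0$, with covariance matrix $\Sigma=\Gamma\operatorname{diag}(2\theta_j)\Gamma^\top$. For $m=2$ we call $\rho=\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}$ the *local correlation*. If $\theta_1=\theta_2$, it is the correlation of $f_1(x)$ and $f_2(x)$.

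Inequalities between vectors hold coordinatewise, $\mathbf 1=(1,\dots,1)$, and $|\cdot|$ is the maximum norm. For an interval $K$ we write $\operatorname{osc}(K)=\max_{x,x'\in K}|\mathbf f(x)-\mathbf f(x')|$. The positive constants $c,C$ may change from line to line. They depend only on fixed parameters, such as $m$, the model and the reference point.

**Lemma 1.** *Let $P$ be the law of $\mathbf f$. Let $\tilde P$ be the law of a Brownian motion with covariance $\Sigma$ and an independent $N(0,2\Gamma\Gamma^\top)$ starting point. Then $dP/d\tilde P\le C$, and this density is bounded away from $0$ on every bounded set of paths.*

*Proof.* We have $dg_j=-\theta_jg_j\,dx+\sqrt{2\theta_j}\,dW_j$ with standard Wiener processes $W_j$. By Girsanov's theorem and Itô's formula, the density is

$$\prod_{j=1}^m\sqrt2\,\exp\Big(\frac{\theta_j}2-\frac{g_j(1)^2}4-\frac{\theta_j}4\int_0^1g_j(x)^2dx\Big).\qquad\square$$

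## Expected Hypervolume Improvement and Hypervolume Gap

Fix any reference point $\mathbf r\in\mathbb R^m$. The hypervolume indicator of a compact set $Y$ is

$$hv(Y)=\operatorname{vol}\{\mathbf z\le\mathbf r:\ \mathbf y\le\mathbf z\text{ for some }\mathbf y\in Y\}.$$

A *strategy* evaluates $\mathbf f$ exactly at $x^{(1)}=0$, at $x^{(2)}=1$, and then at points that depend measurably on the data collected so far. Let $\mathscr F_t$ denote the data after $t$ evaluations, and let $Y_t=\{\mathbf f(x^{(1)}),\dots,\mathbf f(x^{(t)})\}$. Define

$$\mathrm{EHVI}_t(x)=E\big[hv(Y_t\cup\{\mathbf f(x)\})-hv(Y_t)\mid\mathscr F_t\big],\qquad\eta_t=\sup_x\mathrm{EHVI}_t(x).$$

An *EHVI strategy* satisfies $\mathrm{EHVI}_t(x^{(t+1)})\ge\kappa\eta_t$ for all $t\ge t_0$, where $\kappa\in(0,1]$ and $t_0\ge2$ are fixed. This permits an initial design and an inexact maximization.

The error is measured by the *hypervolume gap*

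$$R_t=hv(\mathbf f([0,1]))-hv(Y_t).$$

We compare it with the gap of the best $t$ points for the given realization,

$$R_t^*=hv(\mathbf f([0,1]))-\max_{x_1,\dots,x_t}hv(\{\mathbf f(x_1),\dots,\mathbf f(x_t)\}).$$

## Exact Rate of Convergence

We use the following result of DeBlassie [8] and of Bañuelos and Smits [3]. Let a cone in $\mathbb R^k$, $k\ge2$, be generated by a Lipschitz domain of the unit sphere with first Dirichlet eigenvalue $\lambda>0$. Define the *exponent* $p>0$ of the cone, or of the domain, by $p(p+k-2)=\lambda$. Then a standard Brownian motion started at a fixed interior point stays in the cone until time $T$ with probability asymptotic to a positive constant times $T^{-p/2}$. For a half-line this holds with $p=1$.

For a non-empty set $S\subseteq\{1,\dots,m\}$, a subscript $S$ denotes restriction to the coordinates in $S$. The notation for the results is as follows.

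| Symbol | Definition |
|---|---|
| $p_S$ | Exponent of the cone $\Sigma_S^{-1/2}\big(\mathbb R^S\setminus(-\infty,0]^S\big)$ |
| $D_S$ | $2-2p_S$ |
| $\alpha$ | $\max_S D_S/\#S$ |
| $\gamma$ | $1/\alpha-1$ |

By Brownian scaling, uniformly in $a,T>0$,

$$\Pr\big(B\text{ avoids }\{\mathbf y_S\le-a\mathbf 1\}\text{ during }[0,T]\big)=\Theta\big(\min\{1,a/\sqrt T\}^{p_S}\big). \tag{2}$$

For singletons $p_S=1$. For larger sets the cone strictly contains a half-space, so $0<p_S<1$. Hence $0<\alpha<1$. We call the model *non-resonant* if no set attaining the maximum $\alpha$ strictly contains another such set.

**Theorem 1.** *If the model (1) is non-resonant, then every EHVI strategy satisfies*

$$c\,t^{-\gamma}\le E R_t^*\le E R_t\le C\,t^{-\gamma}\qquad(t\ge2).$$

*In the resonant case the lower bound still holds, and the upper bound holds with any smaller exponent in place of $\gamma$.*

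**Theorem 2.** *The model is non-resonant in both of the following cases.*

1. *For $m=2$, where $\gamma=\pi/\arccos\rho$. In particular, $\gamma=2$ for independent objectives.*
2. *For $m\ge3$ independent objectives, where $\gamma=(1+2p_3)/(2-2p_3)$. Here $p_3$ is the exponent of the complement of an octant in $\mathbb R^3$.*

The number $p_3\approx0.4542$ is known in numerical analysis as the singularity exponent of the Fichera corner [19]. It gives $\gamma\approx1.748$. This numerical value is not used in any proof.

*Example 1.* The following heuristic explains the formula for $\gamma$. Cut $[0,1]$ into $s^{-2}$ equal pieces, on each of which $\mathbf f$ moves by about $s$. By (2), about $s^{-2}s^{2p_S}=s^{-D_S}$ pieces are efficient for the objectives in $S$. Each of them contributes a volume of about $s^{\#S}$. For two independent objectives there are $t=s^{-2/3}$ such pieces, with total area $s^{4/3}=t^{-2}$. For comparison, the best $t$ points on the linear front of [10] leave a gap of order $t^{-1}$. The exponent $\pi/\arccos\rho$ tends to $1$ as $\rho\to-1$, and to infinity in the single-objective limit $\rho\to1$.

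### State of the Art

For one Wiener objective, the best non-adaptive methods have error of order $t^{-1/2}$ [18]. Calvin, Hefter, and Herzwurm [6] achieve every polynomial order adaptively. Grill, Valko, and Munos [14] reach accuracy $\varepsilon$ with probability $1-\varepsilon$, using $O(\log^2(1/\varepsilon))$ evaluations on average. They count near-optimal grid points, and Lemma 2 below is a multicriteria relative of that count. Bull [5] proves rates for the single-objective expected improvement on reproducing kernel Hilbert spaces.

For several objectives, Golovin and Zhang [13] bound the cumulative hypervolume regret of random scalarizations. The gap that follows from their bounds is of order $t^{-1/2}$ at best. Calvin and Žilinskas [7] analyze a univariate bicriteria algorithm for twice continuously differentiable objectives. Optimal point sets on smooth bicriteria fronts are studied in [1]. We know of no published result that determines the average-case rate of the EHVI, or of the best possible strategy, for a model such as (1).

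The probabilistic background is the theory of cone points. For two independent objectives, $D_{\{1,2\}}=2/3$ is the dimension found by Evans [11] for the two-sided cone points of planar Brownian motion with angle $3\pi/2$. The moment method in the next two lemmas is the customary one for such exceptional points.

### Lower Bound

Both bounds rest on one counting argument. Let $K_i=[a_i,b_i]$, $i=1,\dots,N$, be consecutive adjacent subintervals of $[0,1]$ of length $H$, where the last one may be shorter. Let $(\mathscr S_T)_{T\ge0}$ be a decreasing family of sets of paths, such that membership in $\mathscr S_T$ depends only on the path on $[0,T]$. Put $u(T)=\Pr(B\in\mathscr S_T)$. The *two-sided event* of $K_i$ is

$$\mathscr E_i=\big\{\mathbf f(a_i-\cdot)-\mathbf f(a_i)\in\mathscr S_{a_i}\ \text{ and }\ \mathbf f(b_i+\cdot)-\mathbf f(b_i)\in\mathscr S_{1-b_i}\big\}.$$

**Lemma 2.** *For all integers $q\ge1$ and $Q\ge0$,*

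$$\Big\|\sum_i\Big(1+\frac{\operatorname{osc}(K_i)}{\sqrt H}\Big)^Q1_{\mathscr E_i}\Big\|_{L^q(\tilde P)}\le C_{q,Q}\Big(1+\sum_{0\le\ell\le1/H}u(\ell H/2)^2\Big).$$

*Proof.* Denote the bracket on the right by $\Xi$. Expand the $q$th power, and consider a term with distinct indices $i_1<\dots<i_k$, where $k\le q$. Put $\ell_j=i_{j+1}-i_j-1$. Between two successive chosen intervals, impose the condition of each interval only on the nearer half of the stretch. The remaining conditions and the oscillations involve increments over non-overlapping intervals, so they are independent. The expectation of the term is thus at most

$$C\,u\big((i_1-1)H\big)\,u\big((N-i_k-1)_+H\big)\prod_{j<k}u(\ell_jH/2)^2.$$

For fixed $\ell_1,\dots,\ell_{k-1}$, the sum over $i_1$ of the product of the first two $u$-factors is at most $2\Xi$, by the Cauchy–Schwarz inequality. Summing over the $\ell_j$ gives $C\Xi^k\le C\Xi^q$. $\square$

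**Lemma 3.** *There is $c_1>0$ such that $P(R_t^*\ge c_1t^{-\gamma})\ge c_1$ for all $t\ge1$.*

*Proof.* Let $S$ attain $\alpha$, and put $p=p_S<1$. Cut $[0,1]$ into $N$ equal intervals, and put $s=N^{-1/2}$. Let $\mathscr S_T$ consist of the paths that avoid $\{\mathbf y_S\le-s\mathbf 1\}$ during $[0,T]$. Call $K_i$ *good* if $\mathscr E_i$ holds and

$$\mathbf f(b_i)\ge\mathbf f(a_i),\qquad\mathbf f\big(\tfrac{a_i+b_i}2\big)\le\mathbf f(a_i)-2s\mathbf 1.$$

Let $X$ be the number of good intervals. Under $\tilde P$, independence and (2) show that $X$ has mean at least $cN^{1-p}$. Lemma 2 gives $\|X\|_2\le C\sum_{\ell\le N}(1+\ell)^{-p}\le CN^{1-p}$. By the Paley–Zygmund inequality, $\tilde P(X\ge cN^{1-p})\ge c$.

This remains true, with a smaller constant, if we also require $\operatorname{osc}([0,1])\le C_0$ for a large constant $C_0$. Both events depend only on the increments. We may therefore require in addition that $|\mathbf f(0)-\mathbf r+(C_0+2)\mathbf 1|\le1$. The path is then uniformly bounded, and $\mathbf f\le\mathbf r-\mathbf 1$ everywhere. By Lemma 1, the combined event has $P$-probability at least $c$.

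On this event, assign to each good $K_i$ the box

$$\{\mathbf z:\ \mathbf f_S(a_i)-2s\mathbf 1\le\mathbf z_S\le\mathbf f_S(a_i)-s\mathbf 1,\quad r_j-1\le z_j\le r_j\text{ for }j\notin S\}.$$

It has volume $s^{\#S}$. All its points are dominated by the value at the midpoint of $K_i$, and none of them is dominated by a value taken outside the interior of $K_i$. In particular, the boxes are disjoint.

Choose $N=\Theta(t^{1/(1-p)})$ with $cN^{1-p}\ge2t$. Any $t$ points miss the interiors of at least $t$ good intervals. Hence $R_t^*\ge t\,s^{\#S}\ge c\,t^{1-\#S/D_S}=c\,t^{-\gamma}$. $\square$

### Upper Bound

We show that a large expected gap forces a large expected EHVI, whatever points have been evaluated so far. Two estimates are needed. Their proofs follow in the next subsection.

The first estimate concerns boxes with unequal sides. A *shape* is a vector $\mathbf e\in\{1,\frac12,\frac14,\dots\}^m$, and its volume is $V(\mathbf e)=e_1\cdots e_m$. Sort its entries as $e_{(1)}\le\dots\le e_{(m)}$, breaking ties by index, and put $e_{(m+1)}=1$. Let $S_k$ be the set of indices of the $k$ smallest entries. Put $D'_S=D_S$ if $\#S\ge2$, and $D'_S=\alpha/2$ if $\#S=1$. Define

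$$N(\mathbf e)=\prod_{k=1}^m\big(e_{(k+1)}/e_{(k)}\big)^{D'_{S_k}}.$$

**Lemma 4.** *Let $\mathbf e$ be a shape, $s=e_{(1)}$ and $\Lambda\ge2$. Let $\mathscr S_T$ consist of the paths that do not remain in $\{\mathbf y\le\mathbf e-\Lambda s\mathbf 1\}$ throughout any closed subinterval of $[0,T]$ of length $s^2$. Then*

$$1+\sum_{0\le\ell\le s^{-2}}u(\ell s^2)^2\le C\Lambda^{2m}N(\mathbf e).$$

The second estimate compares the improvement by a whole arc with the improvement by a single point. For a Borel set $A\subseteq\{\mathbf z\le\mathbf r\}$, let $I_A(\mathbf y)=\operatorname{vol}\{\mathbf z\in A:\mathbf z\ge\mathbf y\}$.

**Lemma 5.** *Let $J=[a,b]\subseteq[0,1]$ have length $h$, and let $E_J$ denote expectation given $\mathbf f(a)$ and $\mathbf f(b)$. Put*

$$G=\operatorname{vol}\{\mathbf z\in A:\mathbf f(x)\le\mathbf z\text{ for some }x\in J\},\qquad w=1+\frac{\operatorname{osc}(J)}{\sqrt h}+\max_J|\mathbf f|.$$

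*Then, for every $Q\ge1$, and with constants independent of $A$ and $J$,*

$$E_J[G/w^2]\le C\sup_{x\in J}E_JI_A(\mathbf f(x)),\qquad E_Jw^Q\le C_Q\Big(1+\frac{|\mathbf f(b)-\mathbf f(a)|}{\sqrt h}+|\mathbf f(a)|\Big)^Q.$$

These estimates lead to the central inequality.

**Lemma 6.** *In a non-resonant model, every strategy satisfies*

$$ER_t\le C\,(E\eta_t)^{1-\alpha}\qquad(t\ge2),$$

*with $C$ independent of $t$ and of the strategy. In a resonant model this holds with any $\alpha'\in(\alpha,1)$ in place of $\alpha$.*

*Proof.* Fix an integer $q>1/\alpha$, and put $Q=m+q(2m+3)$. Define

$$\psi(v,\eta)=\min\{v,\ v^{1/q}\eta^{1-1/q}\}.$$

In its first argument, $\psi$ is increasing and subadditive, and $\psi(av,\eta)\le\max\{a,a^{1/q}\}\psi(v,\eta)$ for $a>0$.

*Step 1: Splitting the gap.* The evaluated points cut $[0,1]$ into *cells*. Each point is chosen from earlier data only. By induction and the Markov property, the restrictions of $\mathbf f$ to the cells are therefore independent given $\mathscr F_t$, and each has the law of the process conditioned on its two end values.

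Order the cells by decreasing length, breaking ties from left to right. For a cell $J=[a,b]$, let $T_J$ consist of the evaluated points and all preceding cells. Put

$$A=A_J=\{\mathbf z\le\mathbf r:\text{ no }x\in T_J\text{ has }\mathbf f(x)\le\mathbf z\}.$$

This set is downward closed and does not contain $\mathbf f(a)$. Because of the ordering, $T_J$ meets every closed subinterval of $[0,1]$ of length at least $b-a$.

Let $G_J$ and $w$ be the quantities of Lemma 5 for $J$ and $A_J$. Then $R_t=\sum_JG_J$. Let $\mathscr G_J$ be generated by $\mathscr F_t$ and the path on $T_J$. Passing from $\mathscr F_t$ to $\mathscr G_J$ does not change the conditional law on $J$, and no point of $A_J$ is dominated by $Y_t$. Lemma 5 thus gives $E[G_J/w^2\mid\mathscr G_J]\le C\eta_t$. By Hölder's inequality and $w\ge1$,

$$E[G_J\mid\mathscr G_J]\le C\psi(M_J,\eta_t),\qquad\text{where } M_J=E[w^{2q}G_J\mid\mathscr G_J]. \tag{3}$$

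*Step 2: Passing to fixed windows.* Let $s\le1$ be the power of two with $s^2/4<b-a\le s^2$. Choose a *window* $K=[is^2,(i+2)s^2]\cap[0,1]$ that contains $J$, with an integer $0\le i<s^{-2}$. Each pair $(s,K)$ is used by at most eight cells. Put

$$W=W_K=1+\operatorname{osc}(K)/s,\qquad Z=1+\max_{[0,1]}|\mathbf f|.$$

Let $L$ run through $1,2,4,\dots$. If $w\le L$, then $G_J\le I_A(\mathbf f(a)-Ls\mathbf 1)$. Lemma 5 and Markov's inequality give $P(w>L/2\mid\mathscr G_J)\le C(WZ/L)^Q$ almost surely. Hence

$$M_J\le C(WZ)^Q\sum_LL^{2q-Q}I_A(\mathbf f(a)-Ls\mathbf 1)\le C(WZ)^{2Q}\sum_{L\ge W}L^{2q-Q}I_A(\mathbf f(a)-Ls\mathbf 1). \tag{4}$$

The last step holds because the terms with $L<W$ add up to at most $CW^Q$ times the first term with $L\ge W$.

*Step 3: Covering by boxes.* Let $L\ge W$ and $\mathbf y=\mathbf f(a)-Ls\mathbf 1$. Given $\mathbf z\in A$ with $\mathbf z\ge\mathbf y$, let $e_j$ be the largest of $s,2s,\dots,1$ such that $L(e_j-s)\le z_j-y_j$. Then $z_j-y_j\le CZLe_j$. This follows from maximality if $e_j<1$, and from $z_j\le r_j$ if $e_j=1$. The points $\mathbf z$ that produce a given shape $\mathbf e$ therefore fill a volume of at most $C(ZL)^mV(\mathbf e)$.

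Suppose that $\mathbf e$ is produced by some $\mathbf z$. Then $\mathbf f(a)+L(\mathbf e-2s\mathbf 1)\in A$. Since $\mathbf f(a)\notin A$, this forces $e_{(1)}=s$. Each endpoint $x_0$ of $K$ satisfies $\mathbf f(x_0)\le\mathbf f(a)+Ls\mathbf 1$, and so $\mathbf f(x_0)+\mathbf e-3Ls\mathbf 1\in A$. Thus no $x\in T_J$ satisfies $\mathbf f(x)-\mathbf f(x_0)\le\mathbf e-3Ls\mathbf 1$.

The set $T_J$ meets every closed subinterval of length $s^2$. Hence the two-sided event of $K$ holds for the family of Lemma 4 with $\Lambda=3L$. Call this event $\mathscr E(K,\mathbf e,L)$. It does not depend on the strategy. We have shown that

$$I_A(\mathbf f(a)-Ls\mathbf 1)\le C(ZL)^m\sum_{\mathbf e:\ e_{(1)}=s}V(\mathbf e)\,1_{\mathscr E(K,\mathbf e,L)}. \tag{5}$$

*Step 4: Counting.* Insert (4) and (5) into (3), and note that $(2q+m-Q)/q=-2m-1$. Summing over the cells gives

$$ER_t\le C\sum_LL^{-2m-1}\sum_{\mathbf e}E\big[\psi(V(\mathbf e),\eta_t)\,X_{\mathbf e,L}\big],\qquad X_{\mathbf e,L}=Z^{2Q+m}\sum_KW_K^{2Q}\,1_{\mathscr E(K,\mathbf e,L)},$$

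where $K$ runs through the windows for $s=e_{(1)}$.

Apply Lemma 2 with $H=2s^2$ and exponent $2q$, separately to the windows with even and with odd $i$. All moments of $Z$ are finite. Lemmas 1 and 4 and the Cauchy–Schwarz inequality therefore give $\|X_{\mathbf e,L}\|_{L^q(P)}\le CL^{2m}N(\mathbf e)$.

Put $\eta=E\eta_t$. For $X\ge0$, Hölder's inequality gives $E[\psi(v,\eta_t)X]\le\psi(v,\eta)\|X\|_q$. The sum over $L$ converges, and we obtain

$$ER_t\le C\sum_{\mathbf e}\psi(V(\mathbf e),\eta)\,N(\mathbf e). \tag{6}$$

*Step 5: Summing over shapes.* A shape is determined by the order of its entries and the integers $n_k=\log_2(e_{(k+1)}/e_{(k)})\ge0$. With $n=\sum_kkn_k$ we have

$$V(\mathbf e)=2^{-n},\qquad N(\mathbf e)=2^{\alpha n}\prod_k2^{-(\alpha k-D'_{S_k})n_k}.$$

The coefficients $\alpha k-D'_{S_k}$ are non-negative. The sets $S_k$ are nested, so in a non-resonant model at most one coefficient vanishes. The corresponding $n_k$ is determined by $n$ and the other integers. Thus the shapes of volume $2^{-n}$ satisfy $\sum N(\mathbf e)\le C2^{\alpha n}$. Since $1/q<\alpha<1$, inequality (6) gives

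$$ER_t\le C\sum_{n:\,2^{-n}\le\eta}2^{-(1-\alpha)n}+C\eta^{1-1/q}\sum_{n:\,2^{-n}>\eta}2^{(\alpha-1/q)n}\le C\eta^{1-\alpha}.$$

If $\alpha$ is replaced by $\alpha'$ in this step, no coefficient vanishes, and non-resonance is not needed. $\square$

*Proof of Theorem 1.* The lower bound follows from Lemma 3, and $R_t^*\le R_t$ holds by definition. Put $\bar R_t=ER_t$, which is positive and finite. For $t\ge t_0$, Lemma 6 gives

$$\bar R_t-\bar R_{t+1}=E\,\mathrm{EHVI}_t(x^{(t+1)})\ge\kappa E\eta_t\ge c\bar R_t^{\,1+1/\gamma}.$$

By convexity,

$$\bar R_{t+1}^{-1/\gamma}-\bar R_t^{-1/\gamma}\ge\gamma^{-1}\bar R_t^{-1-1/\gamma}(\bar R_t-\bar R_{t+1})\ge c/\gamma.$$

Summation gives $\bar R_t\le Ct^{-\gamma}$. In the resonant case the same argument applies with $1/\alpha'-1$ in place of $\gamma$. $\square$

### Details of the Two Estimates

*Proof of Lemma 4.* For $\xi>0$, let $\sigma_\xi$ be the minimum of $\xi^2$ and the first time at which $|B|=\xi$. For $0<\xi\le1$, put

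$$U(\xi)=\prod_{k=1}^m\Big(\frac{\min\{e_{(k)},\xi\}}{\min\{e_{(k+1)},\xi\}}\Big)^{p_{S_k}}.$$

*One scale.* Let $\tau$ be the hitting time of $\{\mathbf y_S\le-a\mathbf 1\}$. We claim that

$$\Pr(\tau>\sigma_\xi)\le C(a/\xi)^{p_S}. \tag{7}$$

Put $T_i=4^{-i}\xi^2$. If $\sigma_\xi<\xi^2$, there is an $i\ge0$ with $T_{i+1}\le\sigma_\xi$ such that $B$ oscillates by at least $2^{-i/2}\xi/4$ on $[T_{i+1},T_i]$. This is because $\sum_i2^{-i/2}<4$. Such an oscillation has probability at most $C\exp(-c2^i)$, and it is independent of $\{\tau>T_{i+1}\}$. By (2),

$$\Pr(\tau>\sigma_\xi)\le C(a/\xi)^{p_S}+C\sum_{i\ge0}(2^{i+1}a/\xi)^{p_S}\exp(-c2^i),$$

which proves (7).

*All scales.* Let $\tau_\Lambda$ be the hitting time of $\{\mathbf y\le\mathbf v\}$, where $\mathbf v=\mathbf e-\Lambda s\mathbf 1$. We claim that

$$\Pr(\tau_\Lambda>\xi^2)\le\Pr(\tau_\Lambda>\sigma_\xi)\le C\Lambda^mU(\xi). \tag{8}$$

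Put $a_k=\Lambda e_{(k)}$ and $b_k=\frac12\min\{e_{(k+1)},\xi\}$. Suppose that $b_k\ge2a_k$. Until time $\sigma_{b_k}$, each coordinate $j\notin S_k$ satisfies $B_j\le b_k\le2b_k-a_k\le v_j$. Moreover, $\mathbf v\ge-a_k\mathbf 1$ and $|B(\sigma_{a_k})|\le a_k$.

Consider the Brownian motion $B(\sigma_{a_k}+\cdot)-B(\sigma_{a_k})$. Its own stopping time $\sigma_{b_k/2}$ is reached no later than time $\sigma_{b_k}$ of $B$. If $\tau_\Lambda>\sigma_{b_k}$, it must avoid $\{\mathbf y_{S_k}\le-2a_k\mathbf 1\}$ until then. By (7), the conditional probability of this, given the past at $\sigma_{a_k}$, is at most $C\Lambda$ times the $k$th factor of $U(\xi)$.

If instead $b_k<2a_k$, that factor is at least $1/(4\Lambda)$, so the trivial bound $1$ suffices. Since $b_k\le\xi$, and $b_k\le a_{k+1}$ for $k<m$, the time intervals used follow one another and end by $\sigma_\xi$. The strong Markov property gives (8).

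*Short visits.* Fix $T=\xi^2$, and write $\tau^i=\tau_{\Lambda+2i}$ for $i\ge1$. Let $F_i$ be the event that $\tau^i\le T$ and

$$|B-B(\tau^i)|\le s\ \text{ on }[\tau^i,\tau^i+s^2],\qquad B(\tau^i+s^2)\ge B(\tau^i).$$

On $F_i$ the path stays in $\{\mathbf y\le\mathbf v\}$ for a time $s^2$, so $B\notin\mathscr S_{T+s^2}$. Also $\tau^{i+1}>\tau^i+s^2$ on $F_i$, because $B(\tau^i)$ lies on the boundary of the $i$th orthant. In particular, $F_i$ is decided by time $\tau^{i+1}$.

The probability of avoiding a lower orthant can only increase if the starting point is raised and the time horizon is shortened. For $i\le n$, on the event $\{\tau^i\le T\}$, we therefore have

$$\Pr(F_i,\ \tau^{n+1}>T\mid\text{past at }\tau^i)\ge c\Pr(\tau^{n+1}>T\mid\text{past at }\tau^i).$$

Apply this successively for $i=1,\dots,n$. The probability that $\tau^n\le T<\tau^{n+1}$ and none of $F_1,\dots,F_n$ occurs is then at most $(1-c)^n\Pr(\tau^{n+1}>T)$. Counting the event $\tau^1>T$ as the case $n=0$, and using (8), we obtain

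$$u(\xi^2+s^2)\le C\sum_{n\ge0}(1-c)^n(\Lambda+2n+2)^mU(\xi)\le C\Lambda^mU(\xi).$$

*Summation.* Grouping the indices $\ell$ by powers of four gives

$$\sum_{0\le\ell\le s^{-2}}u(\ell s^2)^2\le2+C\Lambda^{2m}\sum_{\xi=s,2s,\dots,1}(\xi/s)^2U(\xi)^2.$$

Here

$$(\xi/s)^2U(\xi)^2\le\prod_k\Big(\frac{\min\{e_{(k+1)},\xi\}}{\min\{e_{(k)},\xi\}}\Big)^{D'_{S_k}}.$$

All $D'_S$ are positive, so the right side grows at least geometrically as $\xi$ doubles. At $\xi=1$ it equals $N(\mathbf e)\ge1$. $\square$

*Proof of Lemma 5.* Let $x<b$, $H=b-x$ and $0\le\delta\le H$. Consider a component $g=g_j$, with $\theta=\theta_j$. Given $g(x)$ and $g(b)$, the value $g(x+\delta)$ is normal, with mean and variance

$$\frac{g(x)\sinh(\theta(H-\delta))+g(b)\sinh(\theta\delta)}{\sinh(\theta H)},\qquad\frac{2\sinh(\theta\delta)\sinh(\theta(H-\delta))}{\sinh(\theta H)}.$$

Consequently, the conditional mean of $\mathbf f(x+\delta)-\mathbf f(x)$ has norm at most

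$$C\delta\big(|\mathbf f(b)-\mathbf f(x)|/H+|\mathbf f(x)|\big). \tag{9}$$

For $\delta\le H/2$, the eigenvalues of its covariance matrix lie between $c\delta$ and $C\delta$.

Fix $\mathbf z$, and let $\tau$ be the first $x\in J$ with $\mathbf f(x)\le\mathbf z$. Suppose that $\tau\le(a+b)/2$, and put

$$w_\tau=1+|\mathbf f(b)-\mathbf f(\tau)|/\sqrt h+|\mathbf f(\tau)|\le w.$$

For $x=\tau$ and $0<\delta\le h/(4w_\tau^2)$, the bound (9) is at most $C\sqrt\delta$. By the strong Markov property, $\mathbf f(\tau+\delta)\le\mathbf f(\tau)\le\mathbf z$ then holds with conditional probability at least $c$. Integrating over $\delta$ gives

$$\int_JE_J\big[1_{\mathbf f(x)\le\mathbf z}\big]\,dx\ge c\,h\,E_J\big[w^{-2}\,1_{\tau\le(a+b)/2}\big].$$

The process is reversible, so the same bound holds for visits during the second half of $J$. Add the two bounds and integrate over $\mathbf z\in A$. This proves the first assertion.

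By (9), the function $E_J\mathbf f$ oscillates on $J$ by at most $C(|\mathbf f(b)-\mathbf f(a)|+h|\mathbf f(a)|)$. The Gaussian process $\mathbf f-E_J\mathbf f$ is independent of the end values, so its moments may be computed unconditionally. Its maximum norm on $J$ is at most $C(\operatorname{osc}(J)+h|\mathbf f(a)|)$, which has $L^Q$-norm $O(\sqrt h)$ by Lemma 1. Since $\max_J|\mathbf f|\le|\mathbf f(a)|+\operatorname{osc}(J)$, the second assertion follows. $\square$

## Numerical Value of the Exponent

For independent objectives, $p_S$ depends only on $k=\#S$. We write $p_k$ for it. It is the exponent of the unit sphere in $\mathbb R^k$ with one orthant removed. To find the largest of the numbers $(2-2p_k)/k$, three bounds are needed.

**Lemma 7.** *We have $p_3<11/24$, $p_4>5/18$ and $p_5>1/8$.*

*Proof.* The two lower bounds use the Faber–Krahn inequality on the sphere [12]: among domains of a given volume, a cap has the smallest first eigenvalue. We may thus replace the removed orthant by a cap that occupies the fraction $2^{-k}$ of the sphere.

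*The case $k=4$.* The angular radius $\varphi$ of the removed cap satisfies $2\varphi-\sin2\varphi=\pi/8>0.392$. At $\varphi=5\pi/23$ the left side is less than $0.387$, so $\varphi>5\pi/23$. The remaining cap has radius $\pi-\varphi$. Its first eigenfunction is $\sin((p+1)\chi)/\sin\chi$, where $\chi$ is the distance from its center. Its exponent is therefore $p=\varphi/(\pi-\varphi)>5/18$.

*The case $k=5$.* The cap $\{y_1\ge a\}$ occupies the fraction $(1-a)^2(2+a)/4$, which is less than $1/32$ for $a=4/5$. By domain monotonicity it suffices to treat $\{y_1<4/5\}$. The function

$$F(y_1)=\int_{y_1}^{4/5}\frac{2-x}{3(1-x)^2}\,dx$$

solves $\Delta F=-1$ on this domain and vanishes on its boundary. Integrating against the first eigenfunction gives

$$\lambda\ge\frac1{\max F}=\frac3{4.5+\ln10}>0.44>\frac18\Big(\frac18+3\Big).$$

*The case $k=3$.* We use conformal transplantation in the manner of Pólya and Szegő [17]; see [2] for curved surfaces. Identify the unit sphere with the Riemann sphere, so that the quarter disc $\Omega_0=\{|z|<1,\ 0<\arg z<\pi/2\}$ is an octant. For a conformal map $F$ of the unit disc, call $|F'(0)|/(1+|F(0)|^2)$ the *conformal radius* of the image at $F(0)$.

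Put $z_0=ae^{i\pi/4}$ with $a=\sqrt{2-\sqrt3}$. The map $-(z^2+z^{-2})/2$ takes $\Omega_0$ onto the upper half-plane. It takes $z_0$ to $i\sqrt3$, with a derivative of modulus $4/a$. Thus $\Omega_0$ has conformal radius $\sqrt3\,a/(2(1+a^2))=1/\sqrt8$ at $z_0$.

Now consider

$$\Psi(z)=\frac{z^3(z^4+7)}{7z^4+1},\qquad\Psi'(z)=\frac{21z^2(z^4-1)^2}{(7z^4+1)^2}.$$

This function maps the positively oriented boundary of $\Omega_0$ once, clockwise, onto the boundary of the complex conjugate octant. It has one simple pole in $\Omega_0$. By the argument principle, it maps $\Omega_0$ conformally onto the exterior $\Omega$ of that octant. Using $z_0^4=-(7-4\sqrt3)$, one finds $|\Psi(z_0)|=1/a$ and $|\Psi'(z_0)|=7/a^2$. So $\Psi$ stretches the spherical metric at $z_0$ by the factor $7$, and $\Omega$ has conformal radius $\varrho=7/\sqrt8$ at $\Psi(z_0)$.

Let $F$ be the corresponding map of the disc onto $\Omega$. Let $A(x)$ and $\ell(x)$ be the area and the perimeter of $F(\{|z|<x\})$. The Cauchy–Schwarz inequality and the isoperimetric inequality on the sphere give

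$$2\pi xA'(x)\ge\ell(x)^2\ge A(x)(4\pi-A(x)).$$

Hence $x^{-2}A/(4\pi-A)$ is non-decreasing, and its limit at $0$ is $\varrho^2$. For the map $z\mapsto\varrho z$ the same expression is identically $\varrho^2$. So $A(x)$ is at least the area of the cap $\{|z|<\varrho x\}$.

The first eigenfunction of the cap $\{|z|<\varrho\}$ is radially decreasing. Transplanting it to $\Omega$ preserves its Dirichlet integral and does not decrease its $L^2$-norm. Therefore $p_3$ is at most the exponent of this cap, whose angular radius has cosine $(1-\varrho^2)/(1+\varrho^2)=-41/57$.

Put $\nu=11/24$. It remains to show that the Legendre function satisfies $P_\nu(-41/57)<0$, because then a strictly smaller cap has exponent $\nu$. With $x=49/57$, the hypergeometric series reads

$$P_\nu(1-2x)=1-\sum_{n\ge1}d_n\frac{x^n}n,\qquad d_1=\frac{385}{576},\qquad d_{n+1}=d_n\Big(1-\frac{d_1}{n(n+1)}\Big).$$

The $d_n$ decrease to $\sin(\pi\nu)/\pi>0.315$, and $\sum_nx^n/n=\ln(57/8)>1.963$. The first six terms have the following lower bounds.

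| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $d_n-0.315$ | 0.353 | 0.130 | 0.080 | 0.058 | 0.045 | 0.037 |
| $x^n/n$ | 0.859 | 0.369 | 0.211 | 0.136 | 0.093 | 0.067 |

The six products add up to more than $0.3826$, and $0.315\cdot1.963>0.6183$. Thus $\sum_nd_nx^n/n>1$. $\square$

*Proof of Theorem 2.* Singletons have $D_S=0$. For $m=2$, the cone of $S=\{1,2\}$ has opening angle $\pi+\arccos\rho$. Its exponent is $p_S=\pi/(\pi+\arccos\rho)$. This set alone attains the maximum, and $\gamma=p_S/(1-p_S)=\pi/\arccos\rho$.

For independent objectives, $(2-2p_k)/k$ equals $1/3$ for $k=2$ and is less than $1/3$ for $k\ge6$. By Lemma 7, it is greater than $13/36$ for $k=3$ and less than $13/36$ for $k=4,5$. For $m\ge3$ the maximum is therefore attained exactly by the sets of three objectives, none of which contains another. Hence $\gamma=3/(2-2p_3)-1$. $\square$

## Application Notes and Further Reading

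The cost of computing the EHVI is usually expressed in terms of the number of non-dominated points [10, 21]. Under the model, the expected size of this set can now be determined.

**Corollary 1.** *For an EHVI strategy in a non-resonant model, the number $n_t$ of non-dominated points of $Y_t$ satisfies $En_t=\Theta(t)$.*

*Proof.* Clearly $1\le n_t\le t$. By Theorem 1 and Markov's inequality, $R_t\le C't^{-\gamma}$ holds with probability at least $1-c_1/2$, for a suitable $C'$. Choose $\delta>0$ with $c_1\delta^{-\gamma}>C'$, and put $k=\lfloor\delta t\rfloor$ for $t\ge1/\delta$. By Lemma 3, we have $R_t<R_k^*$ with probability at least $c_1/2$. This forces $n_t>k$. $\square$

On average, then, a constant fraction of all evaluations remains in the Pareto front approximation. For two independent objectives, one call of the linear-time algorithm of [10] in iteration $t$ takes expected time $\Theta(t)$.

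The largest expected improvement is often monitored as a sign of convergence. Lemma 6 supports this practice in the mean, since it bounds the expected gap by a power of $E\eta_t$ for every strategy. The power is $2/3$ for two independent objectives.

The exponents $p_k$ also describe the probability that at least one of $k$ independent random walkers is positive at all times. Ben-Naim and Krapivsky [4] estimate such exponents by simulation and by circular cones of equal solid angle. A recent account of the exact computation and the monotonicity of the EHVI is given in [9].

## Summary and Outlook

This chapter determined the average-case rate of multicriteria BGO for one variable, exact evaluations and known exponential correlation functions. The expected hypervolume gap is $\Theta(t^{-\pi/\arccos\rho})$ for two objectives with local correlation $\rho$. For any fixed number $m\ge3$ of independent objectives it is $\Theta(t^{-\gamma})$ with $\gamma\approx1.748$, because triples of objectives are the hardest to resolve. In both cases, maximizing the EHVI one step at a time achieves an expected gap within a constant factor of that of the best $t$ points chosen in hindsight. The constants depend on $m$ and on the other parameters.

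The proofs use the Markov property throughout. They do not cover several decision variables, other powers in the correlation function, estimated parameters or noisy evaluations. It also remains open whether $t^\gamma ER_t$ converges, and how large the ratio $ER_t/ER_t^*$ is for large $t$.
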